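# Global Convergence of Optimal-Transport-based Adversarial Training with Scheduled Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial solvers for Optimal Transport (OT) train a generator against an unconstrained potential. Existing guarantees describe solutions of this nonconvex game, but leave open whether training finds one. We prove that it does for UOTM-SD (Choi et al., 2024), which raises the marginal penalty of an unbalanced OT problem during training. We consider positive $H^s$ densities on the $d$-dimensional torus, with $s>d$, and Fourier-feature networks with weight decay. The players alternate single stochastic gradient steps, with a constant ratio of learning rates. From any initialization, the last generator approximates the OT map after a number of steps that is polynomial in the inverse accuracy, with an exponent independent of $d$. Given $n$ data points and $d\ge3$, its squared error is $O(n^{-2(s+1)/(2s+d)})$, the minimax rate. The reason is that the schedule keeps the potential $c$-concave, although no constraint enforces this. We also show that $c$-concavity can be lost at every sufficiently large fixed penalty.

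## 1 Introduction

An OT map from a prior distribution to a data distribution is a one-step generative model. OTM (Rout et al., 2022; Fan et al., 2023) learns this map through a game between a generator and a potential. UOTM (Choi et al., 2023) replaces the marginal constraints by divergence penalties. Choi et al. (2024) found experimentally that training improves when the weight $\alpha$ of these penalties increases gradually, and named the method UOTM-SD.

Their analysis leaves two questions. First, they prove that the optimal *plans* converge as $\alpha\to\infty$. This gives no conclusion about the optimal maps, or about the generator that training produces. Second, they attribute stability to the potential staying in an equi-Lipschitz set of $c$-concave functions. However, the algorithm does not impose $c$-concavity. Without it, the generator faces a nonconvex problem, and the potential no longer receives a reliable gradient of the OT objective.

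We answer both questions for smooth densities and networks with fixed features. (i) We show that the optimal potentials form a path that stays uniformly inside the set of $c$-concave functions, over the whole range $0<\alpha\le\infty$. (ii) We show that this property survives the passage to a finite training set. (iii) We prove that stochastic training reaches the beginning of the path and then follows it to the OT map. Our contributions are as follows:

- We prove **global last-iterate convergence of UOTM-SD to the OT map, at the minimax rate** (Theorem 4.1). To our knowledge, this is the first guarantee for an adversarial OT map solver that covers approximation, estimation and optimization together. It needs no inner solver, projection, convex architecture or warm start.
- We prove regularity estimates for unbalanced OT that are **uniform in the penalty weight** (Theorems 3.1 and 3.2).
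- We prove that **a large fixed weight does not preserve $c$-concavity**, even with infinite data and an exact generator (Theorem 3.3).

**Notations.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the cost $c=\frac12\operatorname{dist}^2$, and identify measures with their densities. The prior is $\mu$, the data distribution is $\nu$, and $T^\star$ is the OT map from $\mu$ to $\nu$. Maps are written as $T=\mathrm{id}+\xi$ with periodic $\xi:\mathbb T^d\to\mathbb R^d$. The norms of $L^2(dx)$ and $L^2(\mu)$ are $\|\cdot\|_2$ and $\|\cdot\|_\mu$. In terms of Fourier coefficients, $\|f\|_{H^t}^2=\sum_m\langle m\rangle^{2t}|f_m|^2$, where $\langle m\rangle^2=1+|m|^2$. For a potential $v$, put
$$\ell_v(x,z)=\tfrac12|z|^2-v(x+z),\qquad v^c(x)=\min_{z\in\mathbb R^d}\ell_v(x,z).$$
The potential is $c$-concave if $v^{cc}=v$. This holds when $I-D^2v\succ0$. In that case $\ell_v(x,\cdot)$ has a unique minimizer $\xi_v(x)$. The *best response* $T_v=\mathrm{id}+\xi_v$ is then the inverse of $\mathrm{id}-\nabla v$, and $\xi_v=\nabla v\circ T_v$.

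## 2 Background and Related Works

**Unbalanced OT.** Let $g_1,g_2$ be the convex conjugates of the entropy functions of the two divergences. Write $g_i^\alpha(t)=\alpha g_i(t/\alpha)$ and $g_i^\infty(t)=t$. The semi-dual of unbalanced OT with weight $\alpha$ is the minimization of the convex functional
$$J_\alpha(v)=\int g_1^\alpha(-v^c)\,d\mu+\int g_2^\alpha(-v)\,d\nu. \tag{1}$$
Adversarial solvers replace $v^c(x)$ by $\ell_v(x,\xi(x))$ and train the generator $\xi$ to decrease this quantity. OTM uses $\alpha=\infty$, UOTM uses a fixed finite $\alpha$, and UOTM-SD increases $\alpha$.

**Guarantees for Adversarial Solvers.** Makkuva et al. (2020), Rout et al. (2022) and Fan et al. (2023) bound the error of the map by duality gaps. Selitskiy & Millard (2026) give a criterion for its convergence and discuss time scales heuristically. Tarasov et al. (2025) bound the generalization error of exact empirical solutions over strongly convex Brenier potentials. Chu et al. (2026) study when solutions of the game identify the map. These results do not show that gradient steps solve the game.

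**Optimization of the Dual.** Convergence is better understood when there is no generator. This includes regularized duals (Genevay et al., 2016; Daniels et al., 2021; Genans, 2026) and methods that compute the $c$-transform by an inner solver (Vacher & Vialard, 2023; Park et al., 2026). Divol et al. (2022) point out that this computation is the obstacle for general classes of potentials.

**Estimation of OT Maps.** Minimax rates for smooth maps are due to Hütter & Rigollet (2021) and Manole et al. (2024). Muzellec et al. (2021) approach them at high smoothness with a sum-of-squares program. Thus the rate in Theorem 4.1 is known. What is new is that adversarial training attains it.

**Related Techniques.** Gallouët et al. (2021) deduce the regularity of unbalanced OT at a fixed penalty from that of balanced OT. We use their reduction, and add the estimates that make it uniform as $\alpha\to0$. Following a path of solutions is the classical continuity method, and Chapel et al. (2021) compute such a path for discrete unbalanced OT. Our statistical argument uses the quadratic growth of the semi-dual, as in Hütter & Rigollet (2021). The use of a smooth best response to avoid separate time scales appears in bilevel optimization (Chen et al., 2021).

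## 3 Analyzing UOTM at a Fixed Divergence Weight

This section describes the optimal potential at each weight, and then shows what can go wrong when the weight is held fixed. All proofs are in Appendix A.

### 3.1 The Framework

**Distributions.** Fix an integer $s>d$, a number $R\ge2$, and a smooth positive prior $\mu$. The data distribution belongs to
$$\mathcal P=\{\text{probability densities }\nu:\ \nu\ge1/R,\ \|\nu\|_{H^s}\le R\}.$$
It may have many modes and need not be close to $\mu$. The training set consists of $n\ge2$ independent samples, with empirical measure $\nu_n$. Put
$$\varepsilon_n=n^{-\frac{2(s+1)}{2s+d}}\ \ (d\ge3),\qquad \varepsilon_n=\frac{\log n}{n}\ \ (d=2),\qquad \varepsilon_n=\frac1n\ \ (d=1).$$
We also allow $n=\infty$, with $\nu_n=\nu$ and $\varepsilon_n=0$. The target accuracy is a positive number $\varepsilon\ge\varepsilon_n$.

**Losses.** Each $g\in\{g_1,g_2\}$ is smooth and satisfies
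$$g(0)=0,\quad g'(0)=1,\quad g',g''>0,\quad \inf g>-\infty,\quad \sup_t\big[g'(t)+(1+|t|)g''(t)\big]<\infty. \tag{2}$$
The softplus $2\log(1+e^t)-2\log2$, which is the default of Choi et al. (2024), satisfies (2).

**Networks.** Let $\Lambda=-\Lambda\subset\mathbb Z^d$ contain all $m$ with $|m|\le\varepsilon^{-2/s}$. Potentials $v$ and generators $\xi$ range over the subspaces
$$\mathcal H\subset H^{s+2}(\mathbb T^d;\mathbb R),\qquad \mathcal G\subset H^{s/2}(\mathbb T^d;\mathbb R^d)$$
of functions with frequencies in $\Lambda$. These are one-hidden-layer networks with a trained output layer. Their features are $1$, $\sqrt2\langle m\rangle^{-t}\cos(2\pi m\cdot x)$ and $\sqrt2\langle m\rangle^{-t}\sin(2\pi m\cdot x)$, with $t=s+2$ or $t=s/2$. Euclidean norms and gradients of the weights coincide with the norms and gradients of $\mathcal H$ and $\mathcal G$. A width of $O(\varepsilon^{-2})$ suffices, and $\Lambda=\mathbb Z^d$ gives the kernel limit. The generator loss is nonconvex in general, because the output of the generator passes through $v$.

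### 3.2 Uniform Regularity of the Optimal Potentials

**Theorem 3.1.** *There are $C<\infty$ and $\kappa\in(0,\frac13]$ such that, for every $\nu\in\mathcal P$ and $\alpha\in(0,\infty]$, the functional $J_\alpha$ has a minimizer $v_\alpha$ with the following properties. Write $T_\alpha=T_{v_\alpha}$.*

*(a) $\|v_\alpha\|_{H^{s+2}}\le C$ and $3\kappa I\preceq I-D^2v_\alpha\preceq(3\kappa)^{-1}I$.*

*(b) $\|v_\alpha/\alpha\|_{H^s}\le C\min(1,1/\alpha)$.*

*(c) $T_\alpha$ pushes $a_\alpha\mu$ to $b_\alpha\nu$, where $a_\alpha=g_1'(-v_\alpha^c/\alpha)$ and $b_\alpha=g_2'(-v_\alpha/\alpha)$.*

*(d) $T_\infty=T^\star$ and $\|\nabla v_\alpha-\nabla v_\infty\|_2+\|T_\alpha-T^\star\|_\mu\le C/\alpha$.*

The path therefore runs from the identity to the OT map, with a uniform margin of $c$-concavity. The delicate end is $\alpha\to0$, where the underlying Monge–Ampère equation is singularly perturbed. Strict convexity of $g_1,g_2$ provides the maximum principle that controls this limit.

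### 3.3 Effect of a Finite Training Set

Let $\hat J_\alpha$ be (1) with $\nu_n$ in place of $\nu$. With weight decay $\lambda=\varepsilon$, define
$$F_\alpha(v)=\hat J_\alpha(v)+\tfrac\lambda2\|v\|_{\mathcal H}^2,\qquad \hat v_\alpha=\operatorname*{argmin}_{v\in\mathcal H}F_\alpha(v).$$

**Theorem 3.2.** *For each $\delta\in(0,1)$ there are $C,\varepsilon_0>0$ such that the following holds for $\nu\in\mathcal P$ and $\varepsilon_n\le\varepsilon\le\varepsilon_0$. With probability at least $1-\delta/2$, simultaneously for all $\alpha\in(0,\infty)$,*
$$\|\hat v_\alpha\|_{\mathcal H}\le C,\qquad \|\nabla\hat v_\alpha-\nabla v_\alpha\|_2^2\le C\varepsilon,\qquad \|D^2\hat v_\alpha-D^2v_\alpha\|_\infty\le\kappa.$$

### 3.4 Limitation of a Fixed Weight

A regular minimizer does not guarantee a regular training trajectory.

**Theorem 3.3.** *Let $\mu$ be uniform. There are a smooth positive density $\nu$ and numbers $t_0,\alpha_*,\lambda_*>0$ with the following property. For all $\alpha\in[\alpha_*,\infty]$ and $\lambda\in[0,\lambda_*]$, the gradient flow of $J_\alpha+\frac\lambda2\|\cdot\|_{H^{s+2}}^2$ in $H^{s+2}$, started at $0$, is not $c$-concave at time $t_0$. Moreover, $T_\alpha\ne T^\star$ for every finite $\alpha$.*

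## 4 Towards the OT Map by Scheduled Training

**Motivation.** By Theorem 3.3, a small fixed weight targets the wrong map, while a large one can drive the potential out of the region where the generator's problem is convex. A schedule can avoid both defects by keeping the potential near $\hat v_\alpha$ at all times.

**Method.** We study Algorithm 1 of Choi et al. (2024) with scheduled divergence, one update per player, and their generator loss ($g_3=\mathrm{Id}$). We use plain stochastic gradient steps and weight decay, where their experiments use Adam and a gradient penalty. The generator has no auxiliary noise. Batches are drawn independently and may have any size, including one.

> **Algorithm 1 (UOTM-SD).** For $k=0,\dots,K-1$:
>
> 1. Draw batches $X\sim\mu$ and $Y\sim\nu_n$. Obtain $v_{k+1}$ from $v_k$ by one gradient step of size $\gamma$ on
> $$v\mapsto\frac1{|X|}\sum_{x\in X}g_1^{\alpha_k}\big(-\ell_v(x,\xi_k(x))\big)+\frac1{|Y|}\sum_{y\in Y}g_2^{\alpha_k}(-v(y))+\frac\lambda2\|v\|_{\mathcal H}^2.$$
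> 2. Draw a new batch $X\sim\mu$. Obtain $\xi_{k+1}$ from $\xi_k$ by one gradient step of size $A\gamma$ on
> $$\xi\mapsto\frac1{|X|}\sum_{x\in X}\ell_{v_{k+1}}(x,\xi(x))+\frac\lambda2\|\xi\|_{\mathcal G}^2.$$
>
> Return $\hat T=\mathrm{id}+\xi_K$.

We take $\lambda=\varepsilon$ and $\gamma=\varepsilon^5$. A schedule is *admissible* if
$$\alpha_0=\varepsilon^3,\qquad \alpha_k\le\alpha_{k+1}\le(1+\varepsilon^8)\alpha_k,\qquad \alpha_K\ge\varepsilon^{-1/2},\qquad K\le e^{1/\varepsilon}. \tag{3}$$

**Convergence.** Our main result is the following.

**Theorem 4.1.** *Fix $d,s,R,\mu,g_1,g_2$ and $\delta\in(0,1)$. There is $A_0$ such that, for each $A\ge A_0$, there are $C,\varepsilon_0>0$ with the following property. Let $\nu\in\mathcal P$ and $\varepsilon_n\le\varepsilon\le\varepsilon_0$. Run Algorithm 1 with any admissible schedule, from any initial weights of norm at most $1/\varepsilon$. Then, with probability at least $1-\delta$:*

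*(a) The last generator satisfies*
$$W_2^2(\hat T_\#\mu,\nu)\le\|\hat T-T^\star\|_\mu^2\le C\varepsilon.$$

*(b) For every $k$ with $2\lceil\varepsilon^{-7}\rceil\le k\le K$,*
$$\|v_k\|_{\mathcal H}\le C,\qquad \kappa I\preceq I-D^2v_k\preceq\kappa^{-1}I,\qquad \|\xi_k-\xi_{v_k}\|_\infty^2\le C\varepsilon.$$

Part (b) establishes, in this setting, the behavior anticipated by Choi et al. (2024). After an initial phase, all potentials are $c$-concave and equi-Lipschitz. The learning-rate ratio $A$ does not depend on $n$ or $\varepsilon$, so the two players move on a single time scale.

**Role of Each Component.** The lower bound on $g_1,g_2$ forces the potential to become small while $\alpha$ is small, whatever the generator does. Their strict convexity makes the path regular. The cost makes the generator's problem strongly convex near the path. The schedule keeps the iterates near the path.

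The last statement rests on a Lyapunov function. Let $\mathcal L_\alpha(v,\xi)$ be the loss in line 1, averaged over batches. For a small constant $\theta$, put
$$\mathcal E_\alpha(v,\xi)=\tfrac12\|v-\hat v_\alpha\|_{\mathcal H}^2+\theta\big[\mathcal L_\alpha(v,\xi)-F_\alpha(\hat v_\alpha)\big]+\tfrac12\|\xi-\xi_v\|_{H^{s/2}}^2. \tag{4}$$
A generator step dissipates essentially only the $L^2$ norm of $\xi-\xi_v$. This is enough, because the best response $\xi_v$ moves in $H^s$, which has twice as many derivatives as the generator's norm.

**$\alpha$-schedule Settings.** For small $\varepsilon$, the Linear and Cosine schedules from $\varepsilon^3$ to $\varepsilon^{-1/2}$ are admissible with $K=\lceil\varepsilon^{-12}\rceil$. The geometric schedule with ratio $1+\varepsilon^8$ needs $K=O(\varepsilon^{-8}\log(1/\varepsilon))$. We have not optimized these exponents. The Step schedule of Choi et al. (2024), which doubles $\alpha$ at once, is not covered.

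**Statistical Optimality.** For $d\ge3$, the choice $\varepsilon=\varepsilon_n$ gives the minimax rate over $\mathcal P$, with no logarithmic factor. Appendix A.6 recalls the lower bound.

**$\tau$ Robustness.** For the cost $\tau\operatorname{dist}^2$, dividing $v$, $\alpha$ and both losses by $2\tau$ recovers our normalization. At a fixed weight, $\tau$ therefore selects a point on the path, and so changes the learned map. With a schedule, it only rescales the hyperparameters by constants.

**General Data.** Any probability measure on $\mathbb T^d$ becomes smooth and positive after Gaussian noise is added. Theorem 4.1 with $n=\infty$ covers training in which every draw receives fresh noise. The OT maps converge in $\mu$-probability as the noise level tends to zero (Villani, 2009, Corollary 5.23). Hence the algorithm with added noise approximates the OT map to an arbitrary target, including a discrete one. We claim no rate in this generality.

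## 5 Conclusion

We proved that scheduled divergence acts as a continuation method which alternating stochastic gradient steps can follow. It leads from any initialization to the OT map, preserves $c$-concavity along the way, and attains the optimal statistical rate for $d\ge3$.

The result has limitations. It concerns fixed features on the torus, and its constants may grow quickly with $d$ and $R$. Assumption (2) excludes the exponential loss of the KL divergence. Theorem 3.3 shows that unscheduled training loses $c$-concavity, but not that it fails to converge eventually. Feature learning and arbitrary learning-rate ratios remain open.

## A Proofs

**Notations and Assumptions.** Constants $C$ depend only on $d,s,R,\mu,g_1,g_2$ and, from Section A.3 on, on $\delta$. Constants $C_A$ may also depend on $A$. We take $\varepsilon$ small in terms of these quantities. Since $s\ge d+1$, we have continuous embeddings
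$$H^{s-1}\subset H^{s/2}\subset C^0,\qquad H^s\subset C^1,\qquad H^{s+1}\subset C^2,\qquad H^{s+2}\subset C^3.$$
The Fourier projection $P$ onto $\Lambda$ satisfies
$$\|f-Pf\|_{H^{s/2}}\le\varepsilon\|f\|_{H^s}. \tag{5}$$

### A.1 Preliminaries

We use three standard facts.

**(F1) Moser estimates** (Taylor, 2011, Chapter 13, §3). For multi-indices of total order $t$,
$$\|\partial^{j_1}f_1\cdots\partial^{j_l}f_l\|_2\le C\sum_i\|f_i\|_{H^t}\prod_{i'\ne i}\|f_{i'}\|_\infty.$$
If $\Phi$ is smooth and $f$ takes values in a fixed compact subset of its domain, then $\|\Phi(\cdot,f)\|_{H^t}\le C(1+\|f\|_{H^t})$. The term $1$ can be dropped if $\Phi(\cdot,0)=0$. Multiplication by an $H^s$ function is bounded on $H^t$ for $0\le t\le s$.

**(F2) Regularity of balanced OT** (Cordero-Erausquin, 1999; see Manole et al., 2024, Section 2.2, for the uniform statement). Suppose that two probability densities on $\mathbb T^d$ take values in $[1/L,L]$ and have $C^{1/2}$ norms at most $L$. Then their OT map is unique and equals $\mathrm{id}-\nabla v$, with $\|D^2v\|_{C^{1/2}}\le C(d,L)$.

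**(F3) Resolvent estimate.** If the symmetric matrix field $Q$ is uniformly positive definite and bounded in $C^{1/2}$, then, uniformly in $\alpha>0$,
$$\|f\|_{H^2}+\|f/\alpha\|_2\le C\big(\|f/\alpha-\operatorname{tr}(QD^2f)\|_2+\|f\|_2\big).$$
For constant $Q$ this follows from Plancherel's theorem. In general, freeze $Q$ on a fine partition of unity. The errors are a small multiple of $\|f\|_{H^2}$ plus $C\|f\|_{H^1}$, independently of $\alpha$, and interpolation absorbs them.

**Lemma A.1.** *Let $v,\bar v\in C^2$, with $I-D^2\bar v\succ0$, and let $h=v-\bar v$. Then*
$$\bar v^c-v^c\ge h\circ T_{\bar v}+\frac{|\nabla h\circ T_{\bar v}|^2}{2(1+\|D^2v\|_\infty)}. \tag{6}$$
*Without its last term, (6) holds for all continuous $v$. If $I-D^2v\succeq\kappa I$, then also*
$$\kappa|T_v-T_{\bar v}|\le|\nabla h\circ T_{\bar v}|. \tag{7}$$

*Proof.* At $z=\xi_{\bar v}(x)$, the function $\ell_v(x,\cdot)$ has value $\bar v^c(x)-h(T_{\bar v}x)$ and gradient $-\nabla h(T_{\bar v}x)$. Its Hessian is at most $(1+\|D^2v\|_\infty)I$, so one gradient step gives (6). Strong convexity gives (7). ∎

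For $L>0$, define the convex set
$$\mathcal U_L=\{v:\ \|v\|_{H^{s+2}}\le L,\ \ \kappa I\preceq I-D^2v\preceq\kappa^{-1}I\}.$$
Write $B_v=(I-D^2v)^{-1}$ and $\xi_v'[h]=(B_v\nabla h)\circ T_v$.

**Lemma A.2.** *For $v\in\mathcal U_L$ and $h\in H^{s+2}$, with constants depending on $L$ and $\kappa$,*
$$\|\xi_v\|_{H^s}\le C\|v\|_{H^{s+2}},\qquad \|\xi_v'[h]\|_{H^s}\le C\|h\|_{H^{s+2}}.$$
*If also $v+h\in\mathcal U_L$, then $\|\xi_{v+h}-\xi_v-\xi_v'[h]\|_{H^{s-1}}\le C\|h\|_{H^{s+2}}^2$.*

*Proof.* By (F1), $\|B_v\|_{H^s}\le C$. The Jacobian of $T_v$ is bounded above and below, and $\nabla(f\circ T_v)=(B_v\nabla f)\circ T_v$. Induction on $t$ gives $\|f\circ T_v\|_{H^t}\le C\|f\|_{H^t}$ for integers $0\le t\le s$. This proves the first two bounds.

Put $v_t=v+th$ and $\zeta_t=B_{v_t}\nabla h$ for $t\in[0,1]$. Differentiating $T_{v_t}-\nabla v_t\circ T_{v_t}=\mathrm{id}$ gives
$$\partial_tT_{v_t}=\zeta_t\circ T_{v_t},\qquad \partial_t^2T_{v_t}=\Big[B_{v_t}\big(2D^2h\,\zeta_t+D^3v_t[\zeta_t,\zeta_t]\big)\Big]\circ T_{v_t}.$$
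The last expression has $H^{s-1}$ norm at most $C\|h\|_{H^{s+2}}^2$. Taylor's formula finishes the proof. ∎

### A.2 Proof of Theorem 3.1

Let $\alpha<\infty$ and $G_i=\log g_i'$. Then $G_i'>0$ and $G_i(0)=0$. Also $G_i(-\infty)=-\infty$, because $g_i$ is bounded below. For $v$ with $I-D^2v\succ0$, put
$$u=v/\alpha,\qquad \omega=|\nabla v|^2/(2\alpha),\qquad a=g_1'(-v^c/\alpha),\qquad b=g_2'(-u).$$
We have $-v^c(y-\nabla v(y))/\alpha=u(y)-\omega(y)$. By a change of variables, property (c) is the equation
$$\log\det(I-D^2v)+G_1(u-\omega)-G_2(-u)=\log\nu-\log\mu(y-\nabla v). \tag{8}$$
In Steps 1–4, $\nu$ is smooth and $v$ is a smooth solution with $I-D^2v\succ0$.

**Step 1: Uniform bounds.** The function $\Theta(t)=G_1(t)-G_2(-t)$ is an increasing bijection of $\mathbb R$. At a maximum of $v$, we have $\omega=0$ and the determinant is at least $1$, so $\Theta(u)\le C$. At a minimum, similarly, $\Theta(u)\ge-C$. Hence $|u|\le C$. Since
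$$\min v\le-v^c\le\max v, \tag{9}$$
we also have $|u-\omega|\le C$. Thus $a$, $b$, $G_1'(u-\omega)$ and $G_2'(-u)$ all lie in $[1/C,C]$.

If $v>0$ everywhere, (9) gives $a>1>b$. This is impossible, since $a\mu$ and $b\nu$ have equal mass. The case $v<0$ is excluded in the same way, so $v$ has a zero. Moreover, $|\nabla v|\le\sqrt d/2$, because $\xi_v=\nabla v\circ T_v$ is a shortest vector in its class modulo $\mathbb Z^d$. Therefore $|v|\le C$.

**Step 2: Gradient bound.** At a maximum of $|\nabla v|^2$, we have $D^2v\,\nabla v=0$ and $\sum_i\partial_iv\,D^2\partial_iv\preceq0$. Apply $\nabla v\cdot\nabla$ to (8) at that point:
$$-\operatorname{tr}\Big(B_v\sum_i\partial_iv\,D^2\partial_iv\Big)+(G_1'+G_2')\frac{|\nabla v|^2}{\alpha}=\nabla v\cdot\big(\nabla\log\nu-(\nabla\log\mu)(y-\nabla v)\big).$$
The first term is nonnegative, and the right side is at most $C|\nabla v|$. Hence $\|\nabla v\|_\infty\le C\alpha$.

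**Step 3: Hessian bound.** Since $\nabla v^c=-\nabla v\circ T_v$, Step 2 shows that $a$ and $b$ are $C$-Lipschitz. The map $\mathrm{id}-\nabla v$ pushes $b\nu$ to $a\mu$. It is optimal, because equality holds in $v^c(x)+v(y)\le c(x,y)$ on its graph. After normalizing the masses, (F2) gives $\|D^2v\|_{C^{1/2}}\le C$. By (8), $\det(I-D^2v)\ge1/C$. This proves the Hessian bounds in (a). It also shows that $U=(D^2v,u,\omega)$ is bounded in $C^{1/2}$, since $\nabla\omega=D^2v\,\nabla u$.

**Step 4: Sobolev bound.** Write (8) as $\Phi(U)=f$, and let $S=\|v\|_{H^{s+2}}+\|u\|_{H^s}$. By (F1) and Step 2,
$$\|f\|_{H^s}+\|\omega\|_{H^s}\le C(1+\|v\|_{H^{s+1}}),\qquad \|U\|_{H^s}\le C(1+S).$$
For $|j|=s$, differentiation gives
$$(G_1'+G_2')\,\partial^jv/\alpha-\operatorname{tr}(B_vD^2\partial^jv)=\partial^jf+G_1'\,\partial^j\omega-\mathcal R_j. \tag{10}$$
Here $\mathcal R_j$ is a sum of products $\partial^{j_1}U\cdots\partial^{j_l}U$ with bounded coefficients. Each product has $l\ge2$ factors, each of positive order, and total order $s$.

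Fix $\sigma\in(0,1)$. By the Hölder bound, mollification gives $U=U_1+U_2$ with
$$\|U_1\|_{C^s}\le C_\sigma,\qquad \|U_2\|_\infty\le\sigma,\qquad \|U_2\|_{H^t}\le2\|U\|_{H^t}.$$
Expand the products and use (F1). Those involving only $U_2$ have $L^2$ norm at most $C\sigma\|U\|_{H^s}$. The others have norm at most $C_\sigma(1+\|U\|_{H^{s-1}})$. By interpolation, the right side of (10) therefore has norm at most $C\sigma S+C_\sigma$, where $C$ is independent of $\sigma$.

Divide (10) by $G_1'+G_2'$, apply (F3), and sum over $j$. The remaining lower-order terms are controlled by interpolation and Step 1. We obtain $S\le C\sigma S+C_\sigma$. Choosing $\sigma$ small gives $S\le C$, which proves (a) and (b).

**Step 5: Existence.** For smooth $\nu$, use the continuity method along $(1-t)\mu+t\nu$. At $t=0$, the solution is $v=0$. The linearization of (8) has principal part $-\operatorname{tr}(B_vD^2\,\cdot)$ and zeroth-order coefficient $(G_1'+G_2')/\alpha>0$. By the maximum principle and Schauder theory, it is invertible from $C^{2,1/2}$ to $C^{1/2}$, and $C^{2,1/2}$ solutions are smooth. The set of solvable $t$ is thus open. Steps 1–3 show that it is closed.

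For general $\nu\in\mathcal P$, mollify $\nu$. Then pass to a subsequence of solutions that converges weakly in $H^{s+2}$ and strongly in $C^2$. The same compactness as $\alpha\to\infty$ gives $v_\infty$, with $a_\infty=b_\infty=1$. As in Step 3, $T_\infty=T^\star$.

**Step 6: Optimality and (d).** By convexity of $g_i$, Lemma A.1 and (c),
$$J_\alpha(v)-J_\alpha(v_\alpha)\ge\int(v_\alpha^c-v^c)a_\alpha\,d\mu-\int(v-v_\alpha)b_\alpha\,d\nu\ge0.$$
So $v_\alpha$ is a minimizer. By (b), (9) and (F1),
$$1/C\le a_\alpha,b_\alpha\le C,\qquad \|a_\alpha-1\|_\infty+\|b_\alpha-1\|_{H^s}\le C\min(1,1/\alpha). \tag{11}$$
To prove (d), add a constant to $v_\infty$ so that $h=v_\infty-v_\alpha$ has mean zero. Put $\Delta=v_\alpha^c-v_\infty^c$. Applying (6) in both directions gives
$$h\circ T_\alpha+C^{-1}|\nabla h\circ T_\alpha|^2\le\Delta\le h\circ T_\infty.$$
In particular, $\|\Delta\|_\mu\le C\|h\|_2$. Integrate the left inequality against $a_\alpha\mu$ and the right one against $\mu$. This yields
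$$C^{-1}\|\nabla h\|_2^2\le\int\Delta\,(a_\alpha-1)\,d\mu-\int h\,(b_\alpha-1)\,d\nu\le C\|h\|_2/\alpha.$$
Poincaré's inequality and (7) prove (d). ∎

### A.3 Proof of Theorem 3.2

**Step 1: One event for all $\alpha$.** Let $N=\varepsilon^{-1/(2s+2)}$, and define
$$\|f\|_*^2=\|f\|_{H^1}^2+N^{2-2s}\|f\|_{H^s}^2,\qquad Z=\sup_{\|f\|_*\le1}\int f\,d(\nu_n-\nu).$$
Splitting frequencies at $\langle m\rangle=N$ shows that
$$\|f\|_*^2\le2\|f\|_{H^1}^2+\varepsilon\|f\|_{H^{s+2}}^2. \tag{12}$$
Each Fourier coefficient of $\nu_n$ has variance at most $1/n$. Since $\varepsilon\ge\varepsilon_n$,
$$\mathbb EZ^2\le\frac1n\sum_m\frac1{\langle m\rangle^2+N^{2-2s}\langle m\rangle^{2s}}\le\frac Cn\Big(\sum_{|m|\le N}\langle m\rangle^{-2}+N^{d-2}\Big)\le C\varepsilon.$$
By Markov's inequality, $Z\le C\sqrt\varepsilon$ with probability at least $1-\delta/2$. We work on this event and fix any $\alpha\in(0,\infty)$.

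**Step 2: Correcting the mass.** Define $\beta$ by $\int b_\alpha\,d\nu_n=(1+\beta)\int b_\alpha\,d\nu$. By (11),
$$|\beta|\le CZ\|b_\alpha-1\|_{H^s}\le C\sqrt\varepsilon\min(1,1/\alpha),\qquad\text{so}\qquad \alpha\beta^2\le C\varepsilon.$$
For $t_0$ in a fixed bounded interval, small $|\beta|$ and all real $t$,
$$g_1(t)-g_1(t_0)-(1+\beta)g_1'(t_0)(t-t_0)\ge-C\beta^2. \tag{13}$$
Indeed, the left side is convex in $t$ and vanishes at $t_0$, where its derivative is $O(\beta)$. Its second derivative is at least $1/C$ on $[t_0-1,t_0+1]$.

**Step 3: The basic inequality.** Put
$$h=\hat v_\alpha-v_\alpha,\qquad X=1+\|\hat v_\alpha\|_{\mathcal H},\qquad Y=\|\nabla h\|_2/\sqrt\varepsilon.$$
Apply (13) with $t_0=-v_\alpha^c/\alpha$, and use the convexity of $g_2$. Then apply (6) and Theorem 3.1(c). This gives
$$\begin{aligned}
\hat J_\alpha(\hat v_\alpha)-\hat J_\alpha(v_\alpha)
&\ge(1+\beta)\int(v_\alpha^c-\hat v_\alpha^c)a_\alpha\,d\mu-\int hb_\alpha\,d\nu_n-C\varepsilon\\
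&\ge\frac{\varepsilon Y^2}{CX}+\int hb_\alpha\,d\big((1+\beta)\nu-\nu_n\big)-C\varepsilon.
\end{aligned}$$
By the choice of $\beta$, we may replace $h$ by $h_0=h-\int h\,dx$ in the last integral. By (11), (12) and Poincaré's inequality, the absolute value of that integral is at most
$$C|\beta|\|h_0\|_2+Z\|b_\alpha h_0\|_*\le C\varepsilon(X+Y).$$

On the other hand, $\hat J_\alpha$ is $C$-Lipschitz in the supremum norm. Hence (5) gives
$$F_\alpha(\hat v_\alpha)\le F_\alpha(Pv_\alpha)\le\hat J_\alpha(v_\alpha)+C\varepsilon.$$
Combining these bounds and using $\lambda=\varepsilon$, we obtain
$$Y^2/X+(X-1)^2\le C(X+Y).$$
Since $CY\le Y^2/(2X)+C^2X/2$, it follows that $X\le C$, and then that $Y\le C$. Finally, interpolation between $H^1$ and $H^{s+2}$ gives
$$\|D^2h\|_\infty\le C\|h_0\|_{H^{s+1}}\le C\varepsilon^{1/(2s+2)}\le\kappa.\qquad∎$$

### A.4 Proof of Theorem 3.3

The objectives are convex and continuous, so their gradient flows exist and are unique (Brézis, 1973). Let $M$ be a large integer. Let $\nu$ be the Poisson kernel in the first coordinate, with Fourier coefficients $(1-M^{-3})^{|m|}$, $m\in\mathbb Z$.

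First take $\alpha=\infty$ and $\lambda=0$. By uniqueness and translation invariance, the flow $v(t)$ depends only on the first coordinate. Suppose that it is $c$-concave for all $t\le M$. Then $\rho(t)=1-\partial_1^2v(t)$ is a probability density. The minimizer defining $v^c(x)$ is unique for almost every $x$, and the resulting map pushes $\mu$ to $\rho$. Hence the derivative of $J_\infty$ in a direction $h$ is $\int h\,d(\rho-\nu)$.

The flow is therefore linear in Fourier coordinates. For $m\ge1$ it gives
$$\rho_m(t)=(1-e^{-t\omega_m})(1-M^{-3})^m,\qquad \omega_m=4\pi^2m^2\langle m\rangle^{-2s-4}.$$
Integrating $1-\cos(2\pi My_1)\le M^2(1-\cos2\pi y_1)$ against $\rho(M)$ yields
$$1-M\omega_M\le1-\rho_M(M)\le M^2(1-\rho_1(M))\le M^2\big(e^{-M\omega_1}+M^{-3}\big).$$
As $M\to\infty$, the left side tends to $1$ and the right side to $0$. Fix $M$ large enough for a contradiction. Then $v(t_0)$ is not $c$-concave for some $t_0\le M$.

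Now let $\tilde v$ be the flow of $\tilde J=J_\alpha+\frac\lambda2\|\cdot\|_{H^{s+2}}^2$. The functionals $J_\alpha$ are uniformly Lipschitz, so both flows stay in a fixed ball up to time $M$. On this ball, $|\tilde J-J_\infty|\le C(1/\alpha+\lambda)$. By convexity,
$$\frac{d}{dt}\frac12\|v-\tilde v\|_{H^{s+2}}^2\le J_\infty(\tilde v)-J_\infty(v)+\tilde J(v)-\tilde J(\tilde v)\le C(1/\alpha+\lambda).$$
The $c$-concave functions form a closed set. So $\tilde v(t_0)$ is not $c$-concave when $1/\alpha+\lambda$ is small.

Finally, suppose that $T_\alpha=T^\star$ for a finite $\alpha$. Comparing (8) with the balanced equation gives $G_1(u-\omega)=G_2(-u)$ everywhere. Thus $\Theta(u)=0$ at the maximum and the minimum of $v_\alpha$. This forces $v_\alpha=0$ and $\nu=\mu$, a contradiction. ∎

### A.5 Proof of Theorem 4.1

Condition on a training set for which Theorem 3.2 holds. By Theorems 3.1 and 3.2, there are constants $L,r_0>0$ such that $\mathcal U_L$ contains the balls of radius $2r_0$ in $\mathcal H$ around $0$ and around every $\hat v_\alpha$.

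In this section, unmarked norms and inner products are those of $H^{s+2}$ for potentials and of $H^{s/2}$ for vector fields. We have
$$\mathcal L_\alpha(v,\xi)=\int g_1^\alpha\big(-\ell_v(x,\xi(x))\big)\,d\mu+\int g_2^\alpha(-v)\,d\nu_n+\tfrac\lambda2\|v\|^2.$$
This function is $\lambda$-strongly convex in $v$, and $\mathcal L_\alpha(v,\xi)\le F_\alpha(v)$ for all $v,\xi$. For $v\in\mathcal U_L$, put
$$e=\xi-\xi_v,\qquad r=\xi-\nabla v\circ(\mathrm{id}+\xi),\qquad D=\mathcal L_\alpha(v,\xi)-F_\alpha(\hat v_\alpha).$$
The Hessian bounds on $\ell_v(x,\cdot)$ give, pointwise,
$$r\cdot e\ge\kappa|e|^2,\qquad |r|\le|e|/\kappa,\qquad \ell_v(x,\xi(x))-v^c(x)\le|e|^2/(2\kappa). \tag{14}$$
Since $g_1'$ is bounded, the last inequality implies
$$D\ge F_\alpha(v)-F_\alpha(\hat v_\alpha)-C_1\|e\|_\mu^2\ge-C_1\|e\|_\mu^2. \tag{15}$$
Thus, for every sufficiently small $\theta\in(0,1]$, the function (4) satisfies
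$$\mathcal E_\alpha(v,\xi)\ge\tfrac12\|v-\hat v_\alpha\|^2+\tfrac14\|e\|^2. \tag{16}$$
Call a state $(v,\xi,\alpha)$ *good* if $\|v-\hat v_\alpha\|\le r_0$ and $\|e\|\le1$. In a good state, $\|v\|+\|\xi\|\le C$.

**Step 1: Dissipation.** Fix a good state. Let $p=\nabla_v\mathcal L_\alpha(v,\xi)\in\mathcal H$. Let $q\in\mathcal G$ be the mean gradient of the generator, so that
$$\langle q,\zeta\rangle=\int r\cdot\zeta\,d\mu+\lambda\langle\xi,\zeta\rangle\qquad(\zeta\in\mathcal G).$$
Put $w(x)=g_1'(-\ell_v(x,\xi(x))/\alpha)$, which lies in $(0,C]$. By Lemma A.2, the differential of $\mathcal E_\alpha$ is
$$\mathcal E'[h,\zeta]=\langle v-\hat v_\alpha,h\rangle+\theta\langle p,h\rangle-\theta\int w\,r\cdot\zeta\,d\mu+\langle e,\zeta-\xi_v'[h]\rangle.$$
Its norm is at most $C$. We estimate its terms in the direction $(h,\zeta)=(-p,-Aq)$.

First, strong convexity and $\mathcal L_\alpha(\hat v_\alpha,\xi)\le F_\alpha(\hat v_\alpha)$, followed by (15), give
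$$-\langle v-\hat v_\alpha,p\rangle\le-D-\tfrac\lambda2\|v-\hat v_\alpha\|^2\le-\lambda\theta D-\tfrac\lambda2\|v-\hat v_\alpha\|^2+C_1\|e\|_\mu^2. \tag{17}$$

Second, (14) gives $\|q\|\le C(\|e\|_\mu+\varepsilon)$. Hence
$$\theta A\int w\,r\cdot q\,d\mu\le C\theta A\|e\|_\mu(\|e\|_\mu+\varepsilon). \tag{18}$$

Third, Cauchy–Schwarz in Fourier coordinates gives $|\langle e,f\rangle|\le\|e\|_2\|f\|_{H^s}$. Together with Lemma A.2, this yields
$$-\theta\|p\|^2+\langle e,\xi_v'[p]\rangle\le-\theta\|p\|^2+C\|e\|_\mu\|p\|\le\frac C\theta\|e\|_\mu^2. \tag{19}$$

Fourth, $Pe=e+(\xi_v-P\xi_v)$. The same Cauchy–Schwarz inequality, with (5) and (14), gives
$$\begin{aligned}
\langle e,q\rangle&=\int r\cdot Pe\,d\mu+\lambda\|e\|^2+\lambda\langle\xi_v,e\rangle\\
&\ge\kappa\|e\|_\mu^2+\lambda\|e\|^2-C\varepsilon\|e\|_\mu.
\end{aligned} \tag{20}$$

Add (17)–(19) and subtract $A$ times (20). For $A\ge1$, with $C_2$ independent of $A$ and $\theta$,
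$$\mathcal E'[-p,-Aq]\le-\lambda\mathcal E_\alpha-\Big(A\kappa-C_2\theta A-C_1-\frac{C_2}\theta\Big)\|e\|_\mu^2+C_2A\varepsilon\|e\|_\mu.$$
Fix $\theta\le\kappa/(4C_2)$ such that (16) holds. Then choose $A_0\ge1$ with $A_0\kappa/4\ge C_1+C_2/\theta$. For $A\ge A_0$, the coefficient in parentheses is at least $A\kappa/2$. Therefore
$$\mathcal E'[-p,-Aq]\le-\lambda\mathcal E_\alpha+C_A\varepsilon^2. \tag{21}$$

**Step 2: One stochastic iteration.** Suppose that $(v,\xi,\alpha)=(v_k,\xi_k,\alpha_k)$ is good. Let $(h,\zeta)=(v_{k+1}-v_k,\xi_{k+1}-\xi_k)$. Point evaluation is bounded on $\mathcal H$ and $\mathcal G$, and $g_i'$ is bounded. Hence $\|h\|+\|\zeta\|\le C_A\gamma$ for all batches. In particular, $v_{k+1}\in\mathcal U_L$.

Replacing $v_k$ by $v_{k+1}$ changes $q$ by at most $C\|h\|$. So the conditional mean given the past is
$$\mathbb E_k(h,\zeta)=-\gamma(p,Aq)+O(C_A\gamma^2).$$

Along the segment $(v+th,\xi+t\zeta)$, the first two $t$-derivatives of $\ell_{v+th}(x,\xi(x)+t\zeta(x))$ are bounded by $C_A\gamma$ and $C_A\gamma^2$. Also $(g_i^\alpha)''\le C/\alpha$. Taylor's formula and Lemma A.2 give
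$$\mathcal E_\alpha(v_{k+1},\xi_{k+1})\le\mathcal E_\alpha(v_k,\xi_k)+\mathcal E'[h,\zeta]+C_A\gamma^2(1+1/\alpha).$$
The last term is at most $C_A\varepsilon^7$, because $\gamma=\varepsilon^5$ and $\alpha\ge\varepsilon^3$.

It remains to replace $\alpha$ by $\alpha'=\alpha_{k+1}$. By (2), $|\partial_\alpha g_i'(t/\alpha)|\le C/\alpha$. By (3), the function $g_i^{\alpha'}-g_i^\alpha$ is therefore $C\varepsilon^8$-Lipschitz, and it vanishes at zero. The same holds for $F_{\alpha'}-F_\alpha$ on $\mathcal H$. Strong convexity gives
$$\lambda\|\hat v_{\alpha'}-\hat v_\alpha\|^2\le(F_{\alpha'}-F_\alpha)(\hat v_\alpha)-(F_{\alpha'}-F_\alpha)(\hat v_{\alpha'})\le C\varepsilon^8\|\hat v_{\alpha'}-\hat v_\alpha\|.$$
So $\hat v_\alpha$ moves by at most $C\varepsilon^7$. The values $\min F_\alpha$ and $\mathcal L_\alpha(v_{k+1},\xi_{k+1})$ change by at most $C\varepsilon^8$.

Write $\mathcal E_k=\mathcal E_{\alpha_k}(v_k,\xi_k)$ and $\eta_k=\mathcal E'[h,\zeta]-\mathbb E_k\mathcal E'[h,\zeta]$. With (21), we have shown that in a good state
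$$\mathcal E_{k+1}\le(1-\varepsilon^6)\mathcal E_k+C_A\varepsilon^7+\eta_k,\qquad \mathbb E_k\eta_k=0,\qquad |\eta_k|\le C_A\varepsilon^5. \tag{22}$$
When the state is not good, set $\eta_k=0$.

**Step 3: Reaching the path.** Let $k_0=2\lceil\varepsilon^{-7}\rceil$. By (3), we have $k_0\le K$, and $\alpha_k\le2\varepsilon^3$ for $k\le k_0$. The estimates in this step hold for every realization of the batches.

Write $v_{k+1}=(1-\gamma\lambda)v_k-\gamma\tilde p$, where $\|\tilde p\|\le C$. Convexity gives $tg_i'(t)\ge g_i(t)\ge\inf g_i$. Since the cost is nonnegative, $v(x+z)\ge-\ell_v(x,z)$. Therefore
$$g_1'\big(-\ell_v(x,z)/\alpha\big)\,v(x+z)\ge-C\alpha,\qquad -g_2'\big(-v(y)/\alpha\big)\,v(y)\ge-C\alpha.$$
Averaging over the batches gives $\langle\tilde p,v_k\rangle\ge-C\alpha_k$. Hence
$$\|v_{k+1}\|^2\le(1-\gamma\lambda)\|v_k\|^2+C\gamma(\alpha_k+\gamma).$$
For $k\le k_0$, it follows that $\|v_k\|^2\le e^{-k\varepsilon^6}\varepsilon^{-2}+C\varepsilon^2$. In particular, $\|v_k\|\le C\varepsilon$ for $k_0/2\le k\le k_0$.

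Similarly, write $\xi_{k+1}=(1-A\gamma\lambda)\xi_k-A\gamma\tilde q$. Then
$$\|\tilde q\|\le C(\|\xi_k\|+\|v_{k+1}\|),\qquad \langle\tilde q,\xi_k\rangle\ge-\tfrac14\|\nabla v_{k+1}\|_\infty^2.$$
Since $A\gamma/\lambda$ is small,
$$\|\xi_{k+1}\|^2\le(1-A\gamma\lambda)\|\xi_k\|^2+CA\gamma\|v_{k+1}\|^2.$$
This gives first $\|\xi_{k_0/2}\|^2\le C\varepsilon^{-3}$, and then $\|\xi_{k_0}\|^2\le C\varepsilon$.

Finally, $g_1,g_2$ are bounded below, so
$$-C\alpha+\tfrac\lambda2\|\hat v_\alpha\|^2\le F_\alpha(\hat v_\alpha)\le F_\alpha(0)=0.$$
At time $k_0$ we therefore have $\|\hat v_\alpha\|\le C\varepsilon$ and $D\le F_\alpha(v_{k_0})+C\alpha\le C\varepsilon$. Lemma A.2 gives $\|\xi_{v_{k_0}}\|\le C\varepsilon$. Thus the state at time $k_0$ is good, and $\mathcal E_{k_0}\le C\varepsilon$.

**Step 4: Following the path.** For $k_0<k\le K$, put
$$M_k=\sum_{j=k_0}^{k-1}(1-\varepsilon^6)^{k-1-j}\eta_j.$$
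For fixed $k$, this is a sum of martingale differences whose squared bounds add up to at most $C_A\varepsilon^4$. Azuma's inequality and a union bound give
$$\mathbb P\Big(\max_kM_k>\varepsilon\Big)\le e^{1/\varepsilon}\exp\big(-1/(C_A\varepsilon^2)\big)\le\delta/2.$$

Work on the complementary event. Suppose that the states at times $k_0,\dots,k-1$ are good. Then $v_k\in\mathcal U_L$, and iterating (22) gives
$$\mathcal E_k\le\mathcal E_{k_0}+C_A\varepsilon+M_k\le C_A\varepsilon.$$
By (16), the state at time $k$ is good as well. By induction,
$$v_k\in\mathcal U_L,\qquad \|v_k-\hat v_{\alpha_k}\|^2+\|\xi_k-\xi_{v_k}\|^2\le C_A\varepsilon\qquad(k_0\le k\le K). \tag{23}$$
This proves (b).

For (a), put $\alpha=\alpha_K$ and apply (7) with $\bar v=v_\infty$:
$$\|\hat T-T^\star\|_\mu\le\|\xi_K-\xi_{v_K}\|_\mu+C\big(\|\nabla v_K-\nabla\hat v_\alpha\|_2+\|\nabla\hat v_\alpha-\nabla v_\alpha\|_2+\|\nabla v_\alpha-\nabla v_\infty\|_2\big).$$
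Each term is at most $C_A\sqrt\varepsilon$, by (23), Theorem 3.2, and Theorem 3.1(d) with $\alpha\ge\varepsilon^{-1/2}$. The coupling $(\hat T,T^\star)_\#\mu$ gives the bound on $W_2$. The two exceptional events have total probability at most $\delta$. ∎

### A.6 The Minimax Lower Bound

For completeness, we adapt the standard construction (Niles-Weed & Berthet, 2022) to $\mathcal P$. Let $N=\lceil n^{1/(2s+d)}\rceil$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with mean zero. For a small constant $a>0$, the densities
$$\nu^\sigma(y)=1+aN^{-s}\sum_{j\in\{0,\dots,N-1\}^d}\sigma_j\psi(Ny-j),\qquad \sigma_j\in\{0,1\},$$
belong to $\mathcal P$. The KL divergences between their $n$-fold products are at most $Ca^2nN^{-2s}\le Ca^2N^d$.

For large $n$, the Varshamov–Gilbert lemma provides at least $2^{N^d/8}$ vectors $\sigma$, any two of which differ in at least $N^d/8$ places. For such a pair, test $\nu^\sigma-\nu^{\sigma'}$ against the $C$-Lipschitz function $N^{-1}\sum_j(\sigma_j-\sigma_j')\psi(Ny-j)$. This shows that the two OT maps are at distance at least $aN^{-s-1}/C$ in $L^2(\mu)$.

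Take $a$ small and apply Fano's inequality (Tsybakov, 2009, Chapter 2). For every estimator there is $\nu\in\mathcal P$ under which, with probability at least $1/2$, the squared error is at least $C^{-1}n^{-2(s+1)/(2s+d)}$. For $d\ge3$, this matches Theorem 4.1. ∎
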